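# A Short Proof of the Exploitability Bound for Neural-Based Weighted CFR

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-Critic Hedge (ACH) learns to play large imperfect-information games from sampled trajectories. Its justification is a theorem of Fu et al. (2022), which identifies an idealized algorithm, NW-CFR, with a weighted form of counterfactual regret minimization (CFR) and bounds the exploitability of its average policy. The published proof combines a lemma on weighted regrets with Hoeffding's lemma, the CFR decomposition theorem, and the folk theorem. In this paper we prove the whole theorem in about a page, assuming none of these results. A one-line application of the AM–GM inequality keeps every ideal logit below $4\ln|\mathcal A|$, and overwriting a policy one state at a time turns this into the exploitability bound. The step size and the leading constant are unchanged. The proof also covers a network that is only close to its target, with an explicit tolerance.

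## 1 Introduction

Actor-critic methods scale to large games because they need only sampled trajectories. In a 2-player zero-sum Imperfect-Information Game (IIG), however, one also wants a guarantee of approaching a Nash Equilibrium (NE). CFR (Zinkevich et al., 2008) has such a guarantee, but estimating its regrets from trajectories usually calls for importance weights of high variance.

Fu et al. (2022) dropped the importance weights. Their Neural-based Weighted CFR (NW-CFR), on which ACH is modeled, applies Hedge (Freund & Schapire, 1997) to accumulated sampled advantages. Their Theorem 1 says that this is CFR with the regret at each state $s$ weighted by a reaching probability. If the weights stay in $[w_l(s),w_h(s)]$, it bounds the exploitability after $T$ iterations by

$$\epsilon\le|\mathcal S|\Delta\sqrt{\frac{\ln|\mathcal A|}{2T}}+\Delta\sum_{s\in\mathcal S}\frac{w_h(s)-w_l(s)}{w_h(s)}.\tag{1}$$

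In this paper, we ask how little is needed to prove this theorem. Our answer has three parts.

- We give a self-contained proof that takes five displayed formulas. Its analytic tools are the convexity of $e^x$, the AM–GM inequality, and $\cosh x\le e^{x^2/2}$.
- We show that the sharp regret bound for Hedge, and with it Hoeffding's lemma, is unnecessary for Equation 1. No separate lemma on the weights is needed either.
- We quantify the hypothesis that the network is close to its target. The original proof treats the two as equal. An error of $w_h(s)\Delta(s)/16$ is allowed here, at the cost of one line.

## 2 Notations and Background

### 2.1 Imperfect-Information Games and Exploitability

We consider a finite game tree with chance moves, players $p\in\{0,1\}$, and terminal payoffs $u_0=-u_1$. The histories at which $p$ acts are partitioned into information sets, called states. These form the set $\mathcal S_p$, and $\mathcal S=\mathcal S_0\cup\mathcal S_1$. When a state $s$ is under discussion, $p$ is the player who acts there. The legal actions are $\mathcal A(s)$, and $|\mathcal A|=\max_s|\mathcal A(s)|$. The payoff range at $s$ is $\Delta(s)$, so two payoffs reachable from a history $h\in s$ differ by at most $\Delta(s)$. Let $\Delta=\max_s\Delta(s)$.

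We assume perfect recall: all histories in $s$ share the same sequence of earlier states and actions of $p$. In particular, a trajectory visits $s$ at most once. Under a policy profile $\pi$, a history $h$ is reached with probability $f_p^\pi(h)f_{-p}^\pi(h)$, where the first factor comes from $p$ and the second from the opponent and chance. The first factor has a common value $f_p^\pi(s)$ on $s$. Put $f_{-p}^\pi(s)=\sum_{h\in s}f_{-p}^\pi(h)$. If $p$ plays any policy $\nu$ against $\pi_{-p}$, then

$$\Pr[s\text{ is visited}]=f_p^\nu(s)f_{-p}^\pi(s).\tag{2}$$

Letting $\nu$ choose the actions that lead to $s$ shows that $f_{-p}^\pi(s)\le1$.

The exploitability of $\pi$ is the mean, over the two players, of the shortfall from the NE payoff against a best response. The two NE payoffs cancel, so

$$\epsilon(\pi)=\frac12\sum_p\max_\sigma u_p(\sigma,\pi_{-p}).\tag{3}$$

### 2.2 Advantages and Counterfactual Regrets

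Let $\pi_t$ be the profile at iteration $t$, and let $V_t(h)$ be the expected payoff of $p$ from $h$ under $\pi_t$. The instantaneous counterfactual regret is

$$r_t^c(s,a)=\sum_{h\in s}f_{-p}^{\pi_t}(h)\,[V_t(ha)-V_t(h)].\tag{4}$$

The advantage $A^{\pi_t}(s,a)$ is the mean of $V_t(ha)-V_t(h)$ given a visit to $s$, and we set it to $0$ if $f_{-p}^{\pi_t}(s)=0$. Given such a visit, $h$ has probability $f_{-p}^{\pi_t}(h)/f_{-p}^{\pi_t}(s)$. Hence $r_t^c(s,a)=f_{-p}^{\pi_t}(s)A^{\pi_t}(s,a)$, as observed by Srinivasan et al. (2018).

The average policy after $T$ iterations is

$$\bar\pi(a|s)=\frac{\sum_{t=1}^Tf_p^{\pi_t}(s)\,\pi_t(a|s)}{\sum_{t=1}^Tf_p^{\pi_t}(s)}.\tag{5}$$

### 2.3 Weighted CFR and NW-CFR

Both algorithms are due to Fu et al. (2022). Given weights $w_k(s)>0$, step sizes $\eta(s)\ge0$, and the regrets of the earlier iterations, *weighted CFR with Hedge* plays

$$q_t(a|s)\propto\exp\Big(\eta(s)\sum_{k<t}w_k(s)\,r_k^c(s,a)\Big).\tag{6}$$

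*NW-CFR* plays $\pi_t(a|s)\propto\exp(\eta(s)y_{t-1}(s,a))$, where $y_t(s,a)=y(a|s;\theta_t)$ is the output of a network. At iteration $t$, player $p$ samples $M$ trajectories by playing a behavioral policy $\mu_{p,t}$ against $\pi_{-p,t}$. If a fraction $\hat f_t(s)$ of them visit $s$, then $y_t(s,a)$ is fitted to $y_{t-1}(s,a)+\hat f_t(s)A^{\pi_t}(s,a)$. The network is thus meant to track

$$R_t^a(s,a)=\sum_{k=1}^t\mathbb E_k[\hat f_k(s)]\,A^{\pi_k}(s,a),\qquad R_0^a=0,\tag{7}$$

where $\mathbb E_k$ averages over the trajectories of iteration $k$ with that iteration's policies held fixed.

## 3 The Motivation of the Proof

Equation 3 carries a factor $1/2$, and each state belongs to only one player. To obtain Equation 1, each state may therefore incur twice the sharp Hedge regret. With the prescribed step size, the sharp bound says that every ideal logit $\eta(s)R_T^a(s,a)$ is at most $2\ln|\mathcal A(s)|$. We only need $4\ln|\mathcal A(s)|$.

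This leaves room for a cruder estimate. Let $n=|\mathcal A(s)|$. The softmax denominator in Equation 6 starts at $n$. Over all $T$ iterations, AM–GM lets it grow by a factor $n^2$, and the network error costs one more factor $n$. It therefore ends at no more than $n^4$.

To pass from states to the game, we overwrite the player's policy with a best response, one state at a time from the root down. When $s$ is overwritten, play below $s$ is still untouched. The gain is then given by Equation 4 itself, so no regret of a subtree has to be defined or bounded.

## 4 Theoretical Properties of NW-CFR

We measure the accuracy of the network by numbers $\delta(s)\ge0$ such that

$$|y_t(s,a)-R_t^a(s,a)|\le\delta(s)\qquad\text{for all }a\in\mathcal A(s),\ 0\le t<T.\tag{8}$$

Errors from sampling, from the critic, and from fitting enter only through this condition.

**Theorem 1.** *Let $w_t(s)=f_p^{\mu_t}(s)>0$, and assume Equation 8.*

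*(a) We have $R_t^a(s,a)=\sum_{k\le t}w_k(s)r_k^c(s,a)$. The NW-CFR probability $\pi_t(a|s)$ is within a factor $e^{2\eta(s)\delta(s)}$ of the probability $q_t(a|s)$ that weighted CFR with Hedge computes from the same regrets. If $\delta=0$, the two algorithms generate the same policies.*

*(b) Suppose that, for all $s$ and $t\le T$,*

$$w_t(s)\in[w_l(s),w_h(s)]\subset(0,1],\qquad\eta(s)=\sqrt{\frac{8\ln|\mathcal A(s)|}{w_h(s)^2\Delta(s)^2\,T}},\qquad\delta(s)\le\frac{w_h(s)\Delta(s)}{16}.$$

*Then*

$$\epsilon(\bar\pi)\le|\mathcal S|\Delta\sqrt{\frac{\ln|\mathcal A|}{2T}}+\frac\Delta2\sum_{s\in\mathcal S}\frac{w_h(s)-w_l(s)}{w_h(s)}.\tag{9}$$

Equation 9 implies Equation 1, and the case $\delta=0$ gives the bound for weighted CFR with Hedge. Theorem 1 therefore contains Theorem 1 of Fu et al. (2022). It holds for every run that meets the hypotheses, so the behavioral policies may depend on the past in any way. Where $\Delta(s)=0$, any step size may be used.

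Two corollaries complete the comparison with the original statement. The first says how many trajectories are enough.

**Corollary 1.** *Let the weights and step sizes be as in Theorem 1(b). Suppose that $y_0=0$, the advantages and the fits are exact, and the trajectories of each iteration are independent given the past. If $0<\beta<1$ and $M\ge\frac{256\,T}{\beta}\sum_s|\mathcal A(s)|/w_h(s)$, then Equation 9 holds with probability at least $1-\beta$.*

One could also read $\mathcal S$ in Equation 1 as the states of a single player. The second corollary covers that reading. It is the only place where we use the sharp constant of Hoeffding's lemma, which we derive there.

**Corollary 2.** *If $\delta=0$ in Theorem 1(b), then $\epsilon(\bar\pi)$ is at most the mean over $p$ of the right side of Equation 1 with $\mathcal S_p$ in place of $\mathcal S$.*

Appendix A proves the three statements in order.

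## 5 Related Work

The closest work is the proof in Appendix C.1 of Fu et al. (2022), the only earlier proof of Equation 1 that we know. We keep its outline, in which an exponential potential controls each state and the states are then added up. The calculation of $R_t^a$ in part (a) is also theirs. Their proof of the bound occupies their Equations 4–25, not counting the results it quotes. Table 1 lists what has changed.

| Step | Fu et al. (2022) | This paper |
|---|---|---|
| Growth of the potential | Hoeffding's lemma, quoted | One line of AM–GM |
| Removing the weights | A lemma that splits iterations by the sign of the regret | $(w_h-w_t)r_t^c\le(w_h-w_l)\Delta$ |
| From states to the game | CFR decomposition, quoted | Overwriting one state at a time |
| Averaging | Folk theorem, quoted | A telescoping product |
| Network error | Taken to be zero | One line |

Table 1: The steps of the two proofs.

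The individual devices are classical. The potential comes from the standard analysis of Hedge (Freund & Schapire, 1997; Cesa-Bianchi & Lugosi, 2006). Our Lemma 1 is the lemma of Hoeffding (1963) with a weaker constant, obtained by symmetrization followed by the familiar AM–GM proof of the inequality of Kantorovich (1948). The overwriting step is a hybrid argument. The identity it yields is the game-tree form of the performance difference lemma (Kakade & Langford, 2002), which Even-Dar et al. (2009) combined with an experts algorithm at every state. For games, see the decompositions of Zinkevich et al. (2008), Farina et al. (2019), and Zhou et al. (2020). The telescoping product goes back to Kuhn (1953).

Several papers analyze neighboring algorithms. Zhou et al. (2020) and Bai et al. (2022) give bounds for unweighted CFR with Hedge that depend better on the size of the game. D'Orazio et al. (2020) treat unweighted CFR with approximate regrets and softmax policies. They compare the played policy with the ideal one, as we do in Equation 11. McAleer et al. (2023) use the same weighting by reaching probabilities, with a fixed behavioral policy and regret matching.

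## 6 Conclusions

We proved the equivalence and the exploitability bound for NW-CFR directly from the definitions. The argument consists of a cap on the logits and a state-by-state replacement of the policy, and it tolerates an explicit network error. Like the original theorem, it concerns the average policy of NW-CFR, and its second term need not vanish as $T$ grows. It makes no claim about the current policy of ACH.

## A Proofs of the Theoretical Properties

### A.1 Proof for Theorem 1

We begin with an elementary inequality.

**Lemma 1.** *If a random variable $g$ takes values in an interval of length $d$, then $\mathbb Ee^g\le e^{\mathbb Eg+d^2/4}$.*

*Proof.* Adding a constant to $g$ scales both sides equally, so assume $|g|\le d/2$. By convexity, AM–GM, and $\cosh x\le e^{x^2/2}$, in that order,

$$e^{-\mathbb Eg}\,\mathbb Ee^{g}\le\mathbb Ee^{-g}\,\mathbb Ee^{g}\le(\mathbb E\cosh g)^2\le e^{d^2/4}.\qquad\square\tag{10}$$

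*Proof of Theorem 1(a).* By Equation 2, the $k$th term of Equation 7 is $w_k(s)f_{-p}^{\pi_k}(s)A^{\pi_k}(s,a)=w_k(s)r_k^c(s,a)$. Thus $q_t$ is the softmax of $\eta R_{t-1}^a$, while $\pi_t$ is the softmax of $\eta y_{t-1}$. By Equation 8, their numerators agree within a factor $e^{\eta\delta}$, and so do their denominators. If $\delta=0$, both algorithms start from the uniform policy and apply the same update, so they coincide. $\square$

*Proof of Theorem 1(b).* **One state.** Fix $s$, drop it from the notation except in $\Delta(s)$, and let $n=|\mathcal A(s)|$. If $n=1$ or $\Delta(s)=0$, all regrets at $s$ vanish and Equation 13 below holds with nothing to prove about the middle term. Otherwise, put

$$g_t=\eta w_tr_t^c,\qquad d=\eta w_h\Delta(s)=\sqrt{8\ln n/T}.$$

By Equation 4 and $f_{-p}^{\pi_t}(s)\le1$, the entries of $r_t^c$ differ by at most $\Delta(s)$ and have mean zero under $\pi_t$. Hence $r_t^c\le\Delta(s)$, the entries of $g_t$ lie in an interval of length $d$, and $g_t\le d$. Part (a) gives $q_t\ge e^{-d/8}\pi_t$, so

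$$\mathbb E_{q_t}g_t=\sum_a\big(q_t(a)-e^{-d/8}\pi_t(a)\big)g_t(a)\le(1-e^{-d/8})\,d\le d^2/8.\tag{11}$$

Let $Z_t=\sum_ae^{\eta R_t^a(a)}$, so that $Z_0=n$. By Lemma 1,

$$Z_t/Z_{t-1}=\mathbb E_{q_t}e^{g_t}\le e^{3d^2/8}=n^{3/T}.\tag{12}$$

Therefore $Z_T\le n^4$, and $\eta R_T^a(a)\le4\ln n$ for every $a$. Summing $w_hr_t^c\le w_tr_t^c+(w_h-w_l)\Delta$ over $t$ and dividing by $w_hT$ gives

$$\frac1T\sum_{t=1}^Tr_t^c(a)\le\frac{4\ln n}{\eta w_hT}+\Delta\frac{w_h-w_l}{w_h}\le2\Delta\sqrt{\frac{\ln|\mathcal A|}{2T}}+\Delta\frac{w_h-w_l}{w_h}=:B(s).\tag{13}$$

**All states.** Fix a policy $\sigma$ of player $p$. Turn $\pi_{p,t}$ into $\sigma$ one state at a time, in increasing order of the number of earlier decisions of $p$. When $s$ is overwritten, $p$ already follows $\sigma$ on the way to $s$ and still follows $\pi_{p,t}$ after $s$. By Equation 4, the payoff against $\pi_{-p,t}$ changes by $f_p^\sigma(s)\sum_a\sigma(a|s)r_t^c(s,a)$. Add these changes and average over $t$. Since $f_p^\sigma(s)\le1$ and $B(s)\ge0$,

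$$\frac1T\sum_{t=1}^T\big[u_p(\sigma,\pi_{-p,t})-u_p(\pi_t)\big]\le\sum_{s\in\mathcal S_p}B(s).\tag{14}$$

**The average policy.** Let $(s_1,a_1),\dots,(s_m,a_m)$ be the opponent's decisions on the way to a terminal history, and let $F_j=\sum_t\prod_{i\le j}\pi_t(a_i|s_i)$, with $F_0=T$. Equation 5 reads $\bar\pi(a_j|s_j)=F_j/F_{j-1}$. Hence $\prod_j\bar\pi(a_j|s_j)=F_m/T$ is the average over $t$ of $\prod_j\pi_t(a_j|s_j)$. Expected payoffs are linear in these products, so $\frac1T\sum_tu_p(\sigma,\pi_{-p,t})=u_p(\sigma,\bar\pi_{-p})$.

Now let $\sigma$ be a best response to $\bar\pi_{-p}$, and add Equation 14 for the two players. The terms $u_0(\pi_t)+u_1(\pi_t)$ vanish, leaving $2\epsilon(\bar\pi)\le\sum_{s\in\mathcal S}B(s)$. This is Equation 9. $\square$

### A.2 Proof for Corollary 1

*Proof.* Fix $s$ and $a$. The error $X_t=y_t(s,a)-R_t^a(s,a)$ is a martingale with $X_0=0$ and increments $(\hat f_t(s)-\mathbb E_t\hat f_t(s))A^{\pi_t}(s,a)$. It vanishes if $\Delta(s)=0$, so assume $\Delta(s)>0$. Since $|A^{\pi_t}(s,a)|\le\Delta(s)$ and $\mathbb E_t\hat f_t(s)\le w_h(s)$, each increment has conditional variance at most $w_h(s)\Delta(s)^2/M$.

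Kolmogorov's maximal inequality for square-integrable martingales states that $\Pr[\max_{t\le T}|X_t|>\lambda]\le\mathbb EX_T^2/\lambda^2$. For $\lambda=w_h(s)\Delta(s)/16$, the right side is at most $256\,T/(Mw_h(s))$. A union bound over $s$ and $a$ shows that the hypothesis on $\delta$ in Theorem 1(b) fails with probability at most $\beta$. $\square$

### A.3 Proof for Corollary 2

*Proof.* For $|g|\le d/2$, the function $G(x)=\mathbb Ee^{xg}$ satisfies $(\ln G)''\le G''/G\le d^2/4$. Taylor's theorem gives $\ln G(1)\le\mathbb Eg+d^2/8$, so Lemma 1 holds with $d^2/8$ in place of $d^2/4$. This is the usual proof of Hoeffding's lemma.

If $\delta=0$, then $q_t=\pi_t$ and $\mathbb E_{q_t}g_t=0$. Equation 12 improves to $Z_t/Z_{t-1}\le n^{1/T}$, so $Z_T\le n^2$ and the first term of $B(s)$ is halved. The claim follows from $\epsilon(\bar\pi)\le\frac12\sum_p\sum_{s\in\mathcal S_p}B(s)$. $\square$
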